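\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{R^{\textup{err}}}
\newcommand{\mar}{R^{\textup{mar}}}
\allowdisplaybreaks

\begin{document}

\title{Globally Optimal Support Vector Algorithms for the\\ Partial Area Under the ROC Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial AUC measures a scoring function on the part of its ROC curve between two false positive rates $\alpha$ and $\beta$. Its hinge surrogate is convex when $\alpha=0$ and non-convex otherwise. For $\alpha>0$, existing methods either change the objective or settle for a critical point. We determine the cost of finding a global optimum. With regularization parameter $C$, tolerance $\epsilon$ and $\rho=\alpha/\beta$, this cost is, up to polynomial factors,
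\[
\exp\Big(\Theta\Big(\frac{C}{\epsilon}\,\rho^2\ln\frac{1}{\min\{\rho,1-\rho\}}\Big)\Big).
\]
The exponent involves neither the sample size nor the dimension, and it depends on the false positive range only through the ratio of its endpoints.

The upper bound is achieved by two randomized algorithms that use only the convex problem for $[0,\beta]$. They apply to any trimmed average of convex Lipschitz losses. For every range with $0<\alpha<\beta\le1/2$, we prove that the exponent is optimal up to a universal constant. This holds for the hinge surrogate under the Gap Exponential Time Hypothesis, and unconditionally for losses accessed through a first-order oracle. Under the same hypothesis, we also obtain matching bounds for optimizing the partial AUC itself against large-margin linear scoring functions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In screening and diagnosis, a scoring function is often deployed only at false positive rates (FPRs) in a prescribed interval $[\alpha,\beta]$. The appropriate performance measure is then the partial area under the ROC curve (partial AUC) over this interval. On a training sample, it compares the positives with a window of the ranked negatives. It ignores the top $\alpha$ fraction of the negatives, as well as all those below the top $\beta$ fraction.

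Narasimhan and Agarwal \cite{NA} developed support vector methods for this measure and identified a basic difficulty. For $\alpha=0$ the natural hinge surrogate is convex, and their cutting plane solver reaches tolerance $\epsilon$ in about $C/\epsilon$ iterations, where $C$ is the regularization parameter. For $\alpha>0$ the surrogate is non-convex, because the model itself decides which negatives are discarded. They offered two ways forward. One is a convex surrogate, which again penalizes the discarded negatives. The other is a difference-of-convex (DC) method, which keeps the intended objective but may stop at a local optimum. Neither dominated in their experiments. This leaves the question of whether the intended objective can be optimized globally, and how the cost depends on the FPR range.

In this paper, we answer this question up to a constant factor in the exponent. Define
\begin{equation}
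\psi(\rho)=\rho^2\ln\frac{1}{\min\{\rho,1-\rho\}}\quad(0<\rho<1),\qquad\psi(0)=0 .
\label{eq:psi}
\end{equation}
We show that, for instances in the unit ball, an $\epsilon$-approximate global minimizer can be found in time $\exp(O(\psi(\alpha/\beta)\,C/\epsilon))$ times a fixed polynomial (Theorem~\ref{thm:upper}). In particular, discarding more negatives does not by itself make the problem harder. The ranges $[0.2,0.5]$ and $[0.0002,0.0005]$ have the same exponent. Table~\ref{tab:summary} shows the resulting regimes.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|l|}
\hline
\textbf{FPR range}&\textbf{Order of the exponent}&\textbf{Method}\\\hline
$\alpha=0$&$0$&convex solver \cite{NA}\\
wide: $0<\alpha\le\beta/2$&$(C/\epsilon)\,(\alpha/\beta)^2\ln(\beta/\alpha)$&guess a discarded negative\\
narrow: $\beta/2\le\alpha<\beta$&$(C/\epsilon)\,\ln\big(\beta/(\beta-\alpha)\big)$&guess a retained negative\\\hline
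\end{tabular}
\caption{The cost of globally minimizing the regularized hinge surrogate.}
\label{tab:summary}
\end{table}

Our starting point is that every cutting plane for the convex $[0,\beta]$ surrogate contains a part that is a valid linearization of the non-convex surrogate, relative to a global optimum. We do not know which part this is, but one correctly guessed negative gives an unbiased estimate of its slope. For narrow ranges we guess a negative in this part. For wide ranges we guess a negative in its complement and solve a convex problem between guesses, which reduces the number of guesses by a factor of order $(\alpha/\beta)^2$.

We then prove that every factor in the exponent, including both logarithms, is necessary when $\beta\le1/2$. For the hinge surrogate this assumes the Gap Exponential Time Hypothesis (Gap-ETH; Theorem~\ref{thm:lower}). For general convex losses in the oracle model it needs no assumption (Theorem~\ref{thm:oracle}). Finally, we consider the partial AUC itself. Finding a linear scoring function that comes within $\epsilon$ of the best margin performance at norm $B$ has exponent $\Theta\big(B^2\ln\frac{\beta}{\epsilon(\beta-\alpha)}\big)$, again under Gap-ETH (Theorem~\ref{thm:true}).

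\subsection{Related Work}
The methods of \cite{NA} build on the structural SVM framework of Joachims \cite{J05,J06} and on the concave-convex procedure \cite{YR}. Kar et al.\ \cite{Kar} give online and stochastic methods for $[0,\beta]$. For general ranges, Yao et al.\ \cite{Yao} bound the complexity of finding a nearly critical point. Hu et al.\ \cite{Hu} study objectives of the same form, under the name \emph{sum of ranked range}, using DC programming. See \cite{YY} for a survey. To our knowledge, none of this work guarantees approximate global optimality for $\alpha>0$.

The closest global guarantees concern halfspaces with a margin $\gamma$. Ben-David and Simon \cite{BS} enumerate subsets of about $1/\gamma^2$ examples. Birnbaum and Shalev-Shwartz \cite{BSS} trade running time against the approximation ratio using kernels. Diakonikolas et al.\ \cite{DKM19} study learners that must output a halfspace. They give an exponent that decreases quadratically with the ratio, a lower bound of $2^{\gamma^{-2+o(1)}}$ for constant ratios, and parameterized hardness for ratio one. In \cite{DKM20} they achieve ratio $1+\delta$ with overhead $(1/\delta)^{O(1/\gamma^2)}$ by feeding random mistakes to an online learner. Ding and Xu \cite{DX} and Ding \cite{Ding} similarly sample among the worst points in the hope of drawing an inlier.

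Our narrow-range algorithm and the perceptron in Section~\ref{sec:true} adapt this sampling idea to the partial AUC. The main new contributions are the wide-range algorithm and the lower bounds that match in all the parameters. Our analysis uses optimistic online learning \cite{RS} with linearly increasing weights \cite{LSB}. Our reductions encode labels by indicator vectors, as in \cite{ABSS,DKM19}, and our oracle bound uses the classical device of hiding a good region from local queries \cite{NY}.

\subsection{Paper organization.}
Section~\ref{sec:prelims} sets up the problem, and Section~\ref{sec:cert} develops the tools common to both algorithms. Sections~\ref{sec:narrow} and~\ref{sec:wide} treat narrow and wide ranges. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:true} treats the partial AUC without a surrogate.

\section{Preliminaries and Background}
\label{sec:prelims}
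\subsection{Problem Setting}
The sample $S$ consists of positives $x_1^+,\ldots,x_m^+$ and negatives $x_1^-,\ldots,x_n^-$ in the Euclidean unit ball of $\R^d$. For $0\le\alpha<\beta\le1$, put
\[
k=\lfloor n\alpha\rfloor,\qquad K=\lceil n\beta\rceil,\qquad q=K-k .
\]
These are $j_\alpha$, $j_\beta$ and $j_\beta-j_\alpha$ in \cite{NA}. From now on $\rho$ denotes $k/K$. Since $\rho\le\alpha/\beta$ and $\psi$ is increasing, $\psi(\rho)\le\psi(\alpha/\beta)$.

\textbf{Risk and surrogate.} Let $x^-_{(j)}$ be the negative with the $j$-th highest score under $w\in\R^d$. We call positions $k+1,\ldots,K$ the \emph{window}. The empirical partial AUC risk and its hinge surrogate are
\[
\err(w)=\frac1{mq}\sum_{i=1}^m\sum_{j=k+1}^K\1\big(w^\top(x_i^+-x^-_{(j)})\le0\big),\qquad
R(w)=\frac1{mq}\sum_{i=1}^m\sum_{j=k+1}^K\big(1-w^\top(x_i^+-x^-_{(j)})\big)_+ .
\]
We wish to minimize the SVM objective $\frac12\|w\|^2+CR(w)$. We divide it by $C$, so that $\epsilon$ is on the same scale as the tolerance of the cutting plane solver:
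\begin{equation}
J(w)=\frac{\|w\|^2}{2C}+R(w).
\label{eq:J}
\end{equation}
Fix a global minimizer $w^*$, and call $w$ an \emph{$\epsilon$-minimizer} if $J(w)\le J(w^*)+\epsilon$. Such a $w$ also satisfies $\err(w)\le J(w^*)+\epsilon$.

\textbf{Trimmed averages.} Let $\ell_j(w)=\frac1m\sum_i(1-w^\top(x_i^+-x_j^-))_+$, and write
\[
\Top_r(w)=\max\Big\{\sum_j\theta_j\ell_j(w)\,:\,\theta\in[0,1]^n,\ \sum_j\theta_j=r\Big\}
\]
for the sum of the $r$ largest losses. Sorting the negatives by score also sorts their losses, so
\begin{equation}
R(w)=\big(\Top_K(w)-\Top_k(w)\big)/q .
\label{eq:trim}
\end{equation}
In Sections~\ref{sec:cert}--\ref{sec:wide}, we assume only that $R$ has this form with each $\ell_j$ convex and $G$-Lipschitz. For the hinge surrogate, $G=2$. Other examples include trimmed SVMs, least trimmed absolute deviations, and a single quantile of the loss.

\subsection{Background on Gap-ETH}
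Fix a rational $\delta\in(0,1]$ and an integer $\Delta$. Consider 3-CNF formulas with $N$ variables, each occurring in at most $\Delta$ clauses. Call a formula \emph{far} if every assignment falsifies at least $\delta N$ clauses. By the PCP theorem \cite{ALMSS}, distinguishing satisfiable formulas from far ones is NP-hard for suitable $\delta,\Delta$. Gap-ETH \cite{Dinur,MR}, in its usual randomized and bounded-occurrence form, asserts that for some $\delta,\Delta$ and $c_0>0$, no algorithm with error at most $1/3$ distinguishes them in time $O(2^{c_0N})$.

\section{Linearizing the Non-convex Surrogate}
\label{sec:cert}
A \emph{cut} consists of weights $\theta\in[0,1]^n$ with sum $K$, and affine functions $a_j\le\ell_j$ with $\|\nabla a_j\|\le G$. It defines an affine lower bound
\[
H=\frac1q\sum_j\theta_ja_j
\]
on the convex function $\Top_K/q$, which is a multiple of the $[0,\beta]$ surrogate. The cut is \emph{$\eta$-tight at $w$} if $H(w)\ge\Top_K(w)/q-\eta$. Taking tangents at $w$ and giving weight one to the $K$ largest losses produces a $0$-tight cut. A convex combination of cuts is again a cut, obtained by averaging both the weights $\theta_j$ and the products $\theta_ja_j$.

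\begin{lemma}
\label{lem:cert}
Suppose a cut is $\eta$-tight at $w$. There are weights $0\le\theta'\le\theta$ with sum $q$ such that $H'=\frac1q\sum_j\theta'_ja_j$ satisfies
\[
R(w)-R(w^*)\le(\nabla H')^\top(w-w^*)+\eta .
\]
\end{lemma}
\begin{proof}
Let $O$ index the $k$ largest losses at $w^*$. The total weight of $\theta$ outside $O$ is at least $K-k=q$. Obtain $\theta'$ by setting the weights in $O$ to zero and scaling the others down to have sum $q$.

The vector $\theta-\theta'$ lies in $[0,1]^n$ and has sum $k$. Hence
\[
H'(w)=H(w)-\frac1q\sum_j(\theta_j-\theta'_j)a_j(w)\ge\frac{\Top_K(w)}{q}-\eta-\frac{\Top_k(w)}{q}=R(w)-\eta .
\]
The vector $\theta'+\1_O$ lies in $[0,1]^n$ and has sum $K$. Hence $qH'(w^*)+\Top_k(w^*)\le\Top_K(w^*)$, that is, $H'(w^*)\le R(w^*)$. Subtracting the two inequalities gives the claim.
\end{proof}

Thus $\nabla H'$ can play the role of a subgradient. We next analyze an ideal process that receives unbiased estimates of it. The process may also use a prediction $h_t$ of the next estimate, and it pays only for the prediction error.

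\begin{prop}
\label{prop:ideal}
Let $W_t=t(t+1)/2$ and $V_t=\sum_{s\le t}s\,g_s$, with $V_0=0$. Consider a random process in which
\begin{equation}
w_t=-C\,(V_{t-1}+t\,h_t)/W_t .
\label{eq:iterate}
\end{equation}
Suppose that $h_t$, and a cut $H_t$ that is $\eta$-tight at $w_t$, are determined by the past. Suppose also that $\|g_t-h_t\|\le D$ and $\E[g_t\mid\textup{past}]=\nabla H'_t$, where $H_t'$ is given by Lemma~\ref{lem:cert}. Then
\[
\E\Big[\min_{t\le T}J(w_t)\Big]-J(w^*)\le\frac{2CD^2}{T+1}+\eta .
\]
\end{prop}
\begin{proof}
Put $\phi_t(w)=\|w\|^2/(2C)+g_t^\top w$ and $\Phi_t=\sum_{s\le t}s\phi_s$. The minimizer of $\Phi_t$ is $-CV_t/W_t$, which differs from $w_t$ by $Ct(g_t-h_t)/W_t$. Therefore
\[
\Phi_t(w_t)-\min\Phi_t=\frac{Ct^2\|g_t-h_t\|^2}{2W_t}\le CD^2 .
\]
Also $\Phi_t(w_t)\ge\min\Phi_{t-1}+t\phi_t(w_t)$. Summing over $t$ gives
\[
\sum_{t\le T}t\big(\phi_t(w_t)-\phi_t(w^*)\big)\le\min\Phi_T-\Phi_T(w^*)+CD^2T\le CD^2T .
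\]
By Lemma~\ref{lem:cert}, $J(w_t)-J(w^*)\le\E[\phi_t(w_t)-\phi_t(w^*)\mid\text{past}]+\eta$. Multiply by $t/W_T$, sum over $t$, and take expectations.
\end{proof}

\section{Global Optimization for Narrow Ranges}
\label{sec:narrow}
Algorithm~\ref{alg:narrow} is a stochastic subgradient method for the convex $[0,\beta]$ surrogate. It uses $\alpha$ only to choose among its iterates. Nevertheless, with a probability that we can bound, it follows the ideal process for $[\alpha,\beta]$.

\begin{algorithm}[h]
\caption{Guess a Retained Negative}
\label{alg:narrow}
\begin{algorithmic}[1]
\STATE $V_0=0$, \ $T=1+\lfloor8G^2C/\epsilon\rfloor$
\FOR{$t=1,\ldots,T$}
\STATE $w_t=-CV_{t-1}/W_t$
\STATE Draw $j$ uniformly from the indices of the $K$ largest losses at $w_t$
\STATE Take a subgradient $g_t$ of $\ell_j$ at $w_t$, and set $V_t=V_{t-1}+t\,g_t$
\ENDFOR
\STATE \textbf{Output:} the iterate with the smallest value of $J$
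\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:narrow}
Algorithm~\ref{alg:narrow} returns an $\epsilon$-minimizer with probability at least $\frac12(1-\rho)^{8G^2C/\epsilon}$.
\end{theorem}
\begin{proof}
Fix rules for breaking ties and choosing subgradients. Let $(\theta,a)$ be the resulting $0$-tight cut at $w_t$, so that the algorithm draws $j$ with probability $\theta_j/K$. Consider the process that instead draws $j$ with probability $\theta'_j/q$. It satisfies Proposition~\ref{prop:ideal} with $h_t=0$, $D=G$ and $\eta=0$. Its expected suboptimality is at most $\epsilon/4$, so by Markov's inequality it succeeds with probability at least $1/2$.

The output is determined by the first $T-1$ draws. Given any history, $\theta_j/K\ge(1-\rho)\,\theta'_j/q$. Each sequence of these draws is therefore at least $(1-\rho)^{T-1}$ times as likely under the algorithm as under the ideal process.
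\end{proof}

\section{Global Optimization for Wide Ranges}
\label{sec:wide}
For small $\rho$, the exponent in Theorem~\ref{thm:narrow} is of order $\rho C/\epsilon$. To improve on this, write
\[
\nabla H'=\nabla H-\frac kq\sum_j\frac{\theta_j-\theta'_j}{k}\,\nabla a_j .
\]
The first term is known, and the second has norm at most $Gk/q$. We therefore sample only the second term and use the first as the prediction $h_t$. This choice is circular: $w_t$ depends on the cut through Eq.~(\ref{eq:iterate}), while the cut must be tight at $w_t$. The circularity can be resolved by solving a convex $[0,\beta]$ problem with an added linear term, which is also the kind of subproblem solved by the DC method of \cite{NA}.

\begin{lemma}
\label{lem:inner}
Let $\rho\le1/2$ and $\eta>0$. Given $t$ and $V_{t-1}$, one can find a cut $H$ that is $\eta$-tight at
\[
w(H)=-C(V_{t-1}+t\nabla H)/W_t,
\]
by evaluating the losses and their subgradients at $O(1+(CG^2/\eta)^2)$ points.
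\end{lemma}
\begin{proof}
Let $\mu=W_t/(Ct)\ge1/C$ and $Q(w)=\frac\mu2\|w\|^2+V_{t-1}^\top w/t$. Then $w(H)$ minimizes $Q+H$. Define
\[
\operatorname{val}(H)=\min(Q+H),\qquad \operatorname{gap}(H)=\Top_K(w(H))/q-H(w(H)).
\]
All cuts, and the function $\Top_K/q$, are $2G$-Lipschitz because $K/q\le2$.

Start with a cut $H$ that is $0$-tight at the minimizer of $Q$. This point is within $2G/\mu$ of $w(H)$, so $\operatorname{gap}(H)\le8CG^2$. We may thus assume $\eta<8CG^2$. Every cut lies below $\Top_K/q$, so no cut has value above $\operatorname{val}(H)+\operatorname{gap}(H)$.

While $\operatorname{gap}(H)>\eta$, take a cut $\bar H$ that is $0$-tight at $w(H)$. Replace $H$ by $(1-\lambda)H+\lambda\bar H$, where $\lambda=\eta/(16CG^2)$. The value increases by
\[
\lambda\operatorname{gap}(H)-\frac{\lambda^2\|\nabla\bar H-\nabla H\|^2}{2\mu}\ge\lambda\eta-8\lambda^2CG^2=\frac{\eta^2}{32CG^2}.
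\]
Hence there are at most $256(CG^2/\eta)^2$ replacements.
\end{proof}

\begin{algorithm}[h]
\caption{Guess a Discarded Negative}
\label{alg:wide}
\begin{algorithmic}[1]
\STATE $V_0=0$, \ $T=1+\lfloor8(k/q)^2G^2C/\epsilon\rfloor$
\FOR{$t=1,\ldots,T$}
\STATE By Lemma~\ref{lem:inner}, find a cut $H_t=\frac1q\sum_j\theta_ja_j$ that is $(\epsilon/4)$-tight at $w_t=w(H_t)$
\STATE Draw $j$ with probability $\theta_j/K$
\STATE Set $g_t=\nabla H_t-(k/q)\nabla a_j$ and $V_t=V_{t-1}+t\,g_t$
\ENDFOR
\STATE \textbf{Output:} the iterate with the smallest value of $J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:wide}
If $\rho\le1/2$, Algorithm~\ref{alg:wide} returns an $\epsilon$-minimizer with probability at least $\frac12\exp(-32G^2\psi(\rho)\,C/\epsilon)$.
\end{theorem}
\begin{proof}
If $k=0$, then $H'_t=H_t$, and Proposition~\ref{prop:ideal} applies directly with $D=0$. Otherwise, consider the process that draws $j$ with probability $(\theta_j-\theta'_j)/k$. It satisfies Proposition~\ref{prop:ideal} with $h_t=\nabla H_t$, $D=Gk/q$ and $\eta=\epsilon/4$. Its expected suboptimality is at most $\epsilon/2$, so it succeeds with probability at least $1/2$.

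Given any history, $\theta_j/K\ge\rho\,(\theta_j-\theta'_j)/k$. As before, the algorithm succeeds with probability at least $\rho^{T-1}/2$. Finally, $k/q\le2\rho$ gives $T-1\le32\rho^2G^2C/\epsilon$.
\end{proof}

The first iterate involves no randomness. Taking $T=1$ in Proposition~\ref{prop:ideal} shows that, when $\rho\le1/2$, a single convex problem solved to tolerance $\eta$ already comes within $CG^2(k/q)^2+\eta$ of the non-convex optimum. Combining the two algorithms gives our main upper bound.

\begin{theorem}
\label{thm:upper}
For every $0\le\alpha<\beta\le1$ and all $C,\epsilon>0$, an $\epsilon$-minimizer of the regularized hinge surrogate can be found with probability at least $2/3$ using
\[
\exp\big(128\,\psi(\alpha/\beta)\,C/\epsilon\big)\cdot\poly(m,n,d,C/\epsilon)
\]
arithmetic operations. For arbitrary convex $G$-Lipschitz losses, it suffices to evaluate the losses and their subgradients at $\exp(32G^2\psi(\alpha/\beta)\,C/\epsilon)\cdot\poly(1+G^2C/\epsilon)$ points. The polynomials do not depend on $\alpha$ or $\beta$.
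\end{theorem}
\begin{proof}
Use Algorithm~\ref{alg:wide} if $\rho\le1/2$, and Algorithm~\ref{alg:narrow} otherwise. In the second case $8\le32\rho^2$. In both cases, therefore, a run succeeds with probability at least $p=\frac12\exp(-32G^2\psi(\rho)C/\epsilon)$. Return the best of $\lceil2/p\rceil$ independent runs.
\end{proof}

\textbf{Time complexity.} For the hinge surrogate with rational input, all numbers in a run have polynomial length. The total time is thus polynomial in the input size and $C/\epsilon$ whenever $\psi(\alpha/\beta)C/\epsilon=O(\log n)$. All iterates are linear combinations of training instances, so both algorithms also work with a kernel.

\section{Lower Bounds for Partial AUC in $[\alpha,\beta]$}
\label{sec:lower}
We now show that the exponent cannot be improved. In the next two theorems, the constant $c$ is the same for all FPR ranges.

\begin{theorem}
\label{thm:lower}
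Assume Gap-ETH. There is a constant $c>0$ with the following property. Fix any rational $0<\alpha<\beta\le1/2$ and $0<\epsilon\le1/4$. No algorithm, given $S$ and $C$, finds an $\epsilon$-minimizer of the regularized hinge surrogate with probability at least $2/3$ in time
\[
\exp\big(c\,\psi(\alpha/\beta)\,C/\epsilon\big)\cdot\poly(\textup{input size},C).
\]
This holds even if the polynomial may depend on $\alpha$, $\beta$ and $\epsilon$.
\end{theorem}

In the oracle model, a query at $w$ returns the values and subdifferentials of all $n$ losses at $w$.

\begin{theorem}
\label{thm:oracle}
There is a constant $c>0$ with the following property. Let $0<\alpha<\beta\le1/2$, and let $C/\epsilon$ be sufficiently large in terms of $\alpha/\beta$. Any randomized algorithm that finds an $\epsilon$-minimizer of Eqs.~(\ref{eq:J})--(\ref{eq:trim}) with probability at least $2/3$, for all convex $1$-Lipschitz losses, needs at least $\exp(c\,\psi(\alpha/\beta)\,C/\epsilon)$ queries in the worst case.
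\end{theorem}

The proof of Theorem~\ref{thm:oracle} is given in Appendix~\ref{app:oracle}. The rest of this section proves Theorem~\ref{thm:lower}. Implicit constants depend only on $\delta$ and $\Delta$.

\textbf{Blocks and labels.} Fix an integer $s\ge1$, and take a formula with $N\ge s$ variables. After adding unused variables, divide them into $b=\lceil N/s\rceil$ blocks of size $s$, so that $bs\le2N$. Each block has $A=2^s$ assignments, which we call its \emph{labels}. A model $w=(u,w_0)$ has a coordinate $u_{i\sigma}$ for each label $\sigma$ of each block $i$, and one further coordinate $w_0$, whose unit vector we denote by $\mathbf e$. An assignment to all the variables is encoded by the indicator vector of its $b$ labels. This stores $s$ bits per unit of squared norm, which is the source of the logarithms in $\psi$. We identify vectors with linear forms in $w$.

Let $\gamma=\delta/(2\Delta)$, and suppose that the formula is far. If we label all but $b_0$ blocks, and exactly $v$ fully assigned clauses are falsified, then
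\begin{equation}
b_0+v\ge\gamma b .
\label{eq:far}
\end{equation}
Indeed, any completion falsifies at least $\delta bs/2$ clauses, and at most $v+\Delta sb_0\le\Delta s(v+b_0)$.

\subsection{Construction for Narrow Ranges}
The first construction creates a gap in the \emph{number} of misranked negatives.

\begin{lemma}
\label{lem:count}
Let $\nu=b(A-1)$. One can construct $M\le3\Delta A^4b$ vectors in the unit ball such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, some $w$ with $w_0=10$ and $\|w\|^2\le1700b$ gives score at most $-1$ to all but $\nu$ of them;
\item[(ii)] if the formula is far, every $w$ gives a non-negative score to at least $\nu+\gamma b$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
We list two kinds of \emph{conflict}. The first is a pair of distinct labels of one block. The second, listed separately for each clause, is a choice of one label for each block meeting the clause that falsifies it. Every conflict has at most three labels. Take the forms
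\[
3w_0-u_{i\sigma}\quad\text{for each label},\qquad\qquad\sum_{(i,\sigma)\in E}(u_{i\sigma}-3w_0)\quad\text{for each conflict }E,
\]
and divide them by $10$. They lie in the unit ball, and their number is at most $bA+bA^2+\Delta bsA^3\le3\Delta A^4b$.

If $u^*$ encodes a satisfying assignment, take $w=10(4u^*,1)$. The forms of its $b$ labels have score $-1$. No conflict is contained in the assignment, so a conflict $E$ has score at most $4(|E|-1)-3|E|\le-1$. This proves (i).

For (ii), say that a label is chosen if $u_{i\sigma}>3w_0$. The form of an unchosen label is non-negative, and so is the form of a conflict whose labels are all chosen. A block with $r$ chosen labels thus accounts for at least $A-r+\binom r2\ge A-1+\1(r=0)$ non-negative forms. Give each block one of its chosen labels, if it has any. Each falsified clause accounts for a further non-negative form. The total is at least $\nu+b_0+v$, and Eq.~(\ref{eq:far}) applies.
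\end{proof}

\subsection{Construction for Wide Ranges}
The second construction creates a gap in the \emph{total score} that remains after discarding. Here the discarded negatives encode the assignment.

\begin{lemma}
\label{lem:sum}
There is an $M$ with $b\le M\le5\Delta A^2b$ such that, for every $k\ge b$, one can construct $M+k-b$ vectors in the unit ball with the following properties:
\begin{enumerate}
\item[(i)] if $u^*$ encodes a satisfying assignment, then $(u^*,1)$ gives a positive score to exactly $k$ of them;
\item[(ii)] if the formula is far and $w_0=1$, then after deleting any $k$ or fewer vectors, the positive parts of the remaining scores sum to at least $\gamma b/18$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $k-b$ copies of the form $w_0$, and one \emph{label form} $u_{i\sigma}$ for each label. For each block and each clause, define a \emph{covering form}
\[
w_0-\sum_{(i,\sigma)\in E}u_{i\sigma}.
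\]
For a block, $E$ consists of all its labels. For a clause, $E$ consists of the labels that make one of its literals true. A covering form has norm at most $\sqrt{1+3A}\le2A$. We include $2A$ copies of it, each divided by $2A$. The label forms and these copies number $M\le bA+2A(b+\Delta bs)\le5\Delta A^2b$.

At $(u^*,1)$, all covering forms are non-positive. The positive scores belong to $b$ label forms and the $k-b$ copies of $w_0$. This proves (i).

For (ii), let $P$ be the sum in question. Suppose that $x$ copies of $w_0$ remain and $y$ copies of covering forms are deleted. Let $n_0$ count the blocks with no deleted label form, and $n_2$ those with at least two. At least $b-n_0+n_2$ label forms are deleted, so the limit of $k$ deletions gives
\begin{equation}
n_2+y\le n_0+x .
\label{eq:budget}
\end{equation}
Call a covering form \emph{damaged} if at least half of its copies are deleted. At most $y/2$ forms are damaged, because $A\ge2$.

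Let $p_i$ be the sum of the positive parts of the remaining label forms of block $i$. If this block has no deleted label form and its covering form is undamaged, it contributes at least $p_i+\frac12(1-p_i)_+\ge\frac12$ to $P$. Using Eq.~(\ref{eq:budget}),
\[
P\ge x+\tfrac12(n_0-y/2)\ge(n_0+x)/4 .
\]
Hence $n_0\le4P$ and $n_2+y\le4P$.

Now consider the blocks that have exactly one deleted label form and satisfy $p_i<1/6$. Give each of them its deleted label. This leaves $b_0\le n_0+n_2+6P$ blocks unlabeled. If a fully assigned clause is falsified, then no label in its set $E$ was deleted, so its covering form is at least $1-3/6=1/2$. This form is either damaged or contributes at least $1/4$ to $P$. Thus $v\le y/2+4P$. By Eq.~(\ref{eq:far}), $\gamma b\le b_0+v\le18P$.
\end{proof}

\subsection{Placing the Constructions in a Given FPR Range}
Put $\tau=(\beta-\alpha)/\alpha$ and $\tau_0=\gamma/(96\Delta)$. In this notation,
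\begin{equation}
\psi(\alpha/\beta)=\frac{\ln\big(1+\max\{\tau,1/\tau\}\big)}{(1+\tau)^2}.
\label{eq:tau}
\end{equation}

\begin{prop}
\label{prop:gap}
There is a constant $c_1=c_1(\delta,\Delta)$ with the following property. For every rational $0<\alpha<\beta\le1/2$, a sufficiently large formula can be mapped in polynomial time to a sample $S$ and an integer $B$ with $\psi(\alpha/\beta)B^2\le c_1N$, such that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, then $R(w)=0$ for some $w$ with $\|w\|\le B$;
\item[(ii)] if the formula is far, then $R(w)\ge1$ for all $w$; if in addition $\tau\le\tau_0$, then $\err(w)=1$ for all $w$.
\end{enumerate}
\end{prop}
\begin{proof}
We use throughout that $n(\beta-\alpha)\le q\le n(\beta-\alpha)+2$.

\emph{Case $\tau\le\tau_0$.} Apply Lemma~\ref{lem:count} with $s=\lfloor\log_{16}(\gamma/(6\Delta\tau))\rfloor\ge1$, so that $\tau M\le\gamma b/2$. Let $n=\lceil M/\alpha\rceil$. Then $k\ge M\ge\nu$ and $n\ge2k\ge k+M$. For large $b$ we also have $q\le\tau M+3\le\gamma b$.

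Place a single positive at the origin. As negatives, take the $M$ vectors, $k-\nu$ copies of the origin, and enough copies of $-\mathbf e/10$ to reach $n$. In the satisfiable case, the model in Lemma~\ref{lem:count} gives score at most $-1$ to all but $k$ negatives, so $R=0$. In the far case, every model gives a non-negative score to at least $k+\gamma b\ge K$ negatives, so $\err=1$ and $R\ge1$. We may take $B^2=O(b)$, while Eq.~(\ref{eq:tau}) gives $\psi(\alpha/\beta)=O(s)$. Their product is $O(N)$.

\emph{Case $\tau>\tau_0$.} Apply Lemma~\ref{lem:sum} with $s=\max\{1,\lfloor\log_4\tau\rfloor\}$, so that $M=O(b(1+\tau))$. Let $n=\lceil\max\{M/(\beta-\alpha),\,b/\alpha\}\rceil$. Then $k\ge b$ and $M\le q=O(b(1+\tau))$.

Place a single positive at $r\mathbf e$, where $r=\gamma b/(18q)\le1$. As negatives, take the $M+k-b\le K-b$ vectors of the lemma, and enough copies of the origin to reach $n$. Since $\beta\le1/2$, we have $n\ge2K-1$, so there are at least $K$ such copies. For every model, the top $K$ scores of the negatives therefore consist of all the positive scores, followed by zeros.

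In the satisfiable case, $w=(u^*,1)/r$ gives score $1$ to the positive and score $0$ throughout the window. Hence $R(w)=0$. In the far case, Lemma~\ref{lem:sum} and homogeneity show that the average score in the window is at least $rw_0$ when $w_0>0$. The same bound is immediate when $w_0\le0$. Since the positive has score $rw_0$, we obtain $R(w)\ge1$ for all $w$.

Here we may take $B^2=O(b/r^2)=O(b(1+\tau)^2)$. Since $1/\tau<1/\tau_0$, Eq.~(\ref{eq:tau}) gives $\psi(\alpha/\beta)=O(s/(1+\tau)^2)$. The product is again $O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:gap}, and set $C=4\epsilon B^2$. If $R(w)=0$, every pair in the window has margin at least one. Positive scaling preserves the ranking, so $R(4\epsilon w)\le1-4\epsilon$. In the satisfiable case, therefore,
\[
\min J\le\frac{16\epsilon^2B^2}{2C}+1-4\epsilon=1-2\epsilon .
\]
In the far case, $\min J\ge1$. Evaluating $J$ at an $\epsilon$-minimizer distinguishes the two cases. An algorithm as in the theorem would do so in time $\exp(4cc_1N)\poly(N)$. This contradicts Gap-ETH when $4cc_1<c_0\ln2$.
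\end{proof}

Without Gap-ETH, the same reduction shows that the problem is NP-hard for every fixed rational range with $0<\alpha<\beta\le1/2$, even with one positive instance and $\epsilon=1/4$.

\section{Optimizing the Partial AUC Itself}
\label{sec:true}
We finally dispense with the hinge loss. Define the margin risk
\[
\mar(w)=\frac1{mq}\sum_{i=1}^m\sum_{j=k+1}^K\1\big(w^\top(x_i^+-x^-_{(j)})<1\big).
\]
Given $B$, call $w\in\R^d$ \emph{$\epsilon$-competitive} if $\err(w)\le\min_{\|\bar w\|\le B}\mar(\bar w)+\epsilon$.

\begin{theorem}
\label{thm:true}
Let $0<\epsilon<1$ and $L=\ln\frac{\beta}{\epsilon(\beta-\alpha)}$.
\begin{enumerate}
\item[(i)] An $\epsilon$-competitive model can be found with probability at least $2/3$ using $\exp(4B^2L)\cdot\poly(m,n,d,B)$ arithmetic operations.
\item[(ii)] Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that, for all fixed rational $0\le\alpha<\beta\le1/2$ and $\epsilon\le\epsilon_0$, this cannot be done in time $\exp(cB^2L)\cdot\poly(\textup{input size},B)$.
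\end{enumerate}
\end{theorem}
\begin{proof}
(i) Start from $w=0$ and make $\lfloor4B^2\rfloor$ updates. In each update, draw a uniform positive $x_i^+$ and a uniform negative $x_j^-$ from the current top $K$, and add $x_i^+-x_j^-$ to $w$.

Let $\bar w$ attain the minimum margin risk. Call a pair \emph{useful} if $w^\top(x_i^+-x_j^-)\le0$ and $\bar w^\top(x_i^+-x_j^-)\ge1$. Among the current top $K$ negatives, choose $q$ that are outside the top $k$ under $\bar w$, and pair them with all the positives. Of these $mq$ pairs, a fraction at least $\err(w)$ is misranked by $w$. A fraction at most $\mar(\bar w)$ has margin below one under $\bar w$. Unless $w$ is $\epsilon$-competitive, the drawn pair is therefore useful with probability at least $\epsilon q/K\ge e^{-L}$.

If the first $t$ updates are useful, then $\bar w^\top w\ge t$ and $\|w\|^2\le4t$, so $t\le4B^2$. After $\lfloor4B^2\rfloor$ useful updates no useful pair can remain, and the current model must be $\epsilon$-competitive. Thus a run visits an $\epsilon$-competitive model with probability at least $e^{-4B^2L}$. Perform $\lceil2e^{4B^2L}\rceil$ runs, and return the iterate with the smallest $\err$.

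(ii) Let $\epsilon_0=\tau_0/2$. Suppose first that $1-\alpha/\beta\le\epsilon$. Then $\tau\le\tau_0$ and $L\le8\psi(\alpha/\beta)$. On the sample of Proposition~\ref{prop:gap}, an $\epsilon$-competitive model has risk at most $\epsilon$ in the satisfiable case, and risk $1$ in the far case.

Otherwise $L\le2\ln(1/\epsilon)$. Apply Lemma~\ref{lem:count} with $s=\lfloor\log_{16}(\gamma/(6\Delta\epsilon))\rfloor\ge1$, and let $B=\lceil\sqrt{1700b}\,\rceil$. Put all negatives at the origin, and take the $M$ vectors, multiplied by $-1$, as positives. In the satisfiable case, an $\epsilon$-competitive model has risk at most $\nu/M+\epsilon$. In the far case, every model has risk at least $(\nu+\gamma b)/M\ge\nu/M+2\epsilon$.

In both cases $B^2L=O(N)$, so a sufficiently small $c$ contradicts Gap-ETH.
\end{proof}

\section{Conclusion and Open Questions}
We have given algorithms that find an approximate global minimizer of the non-convex partial AUC objective of \cite{NA}, using only the convex problem for $[0,\beta]$. The overhead for discarding the top negatives is $\exp(\Theta(\psi(\alpha/\beta)C/\epsilon))$, and for $\beta\le1/2$ this is optimal both under Gap-ETH and in the oracle model. The overhead is modest only when $\psi(\alpha/\beta)C/\epsilon$ is small. We have not optimized the constants or evaluated the algorithms empirically.

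Three questions remain. First, for wide ranges and constant $\epsilon$, our tight bound concerns the surrogate. It is open whether a linear model satisfying only $\err(w)\le J(w^*)+\epsilon$ can be found with an exponent that vanishes faster as $\alpha/\beta\to0$. Second, our lower bounds require $\beta\le1/2$, and ranges at the right end of the ROC curve may behave differently. Third, it would be interesting to find the analogue of $\psi$ for a general weighting of the false positive rates.

\appendix
\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}
We again use $b$ blocks with $A$ labels each, and replace the formula by a convex penalty that exempts one hidden assignment. Let $b\ge64$ and $A\ge2^{36}$ be integers, to be chosen below. Let $u^*\in\R^{bA}$ encode a uniformly random choice of one label per block.

\textbf{The hidden penalty.} Define
\[
\Gamma(u)=\Big(\max\big\{z^\top u:\ \|z\|\le1,\ z^\top u^*\le\sqrt b/8\big\}-\sqrt b/8\Big)_+ .
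\]
This function is convex and $1$-Lipschitz, and $\Gamma(u^*)=0$. Call $u$ \emph{revealing} if $u\ne0$ and $u^\top u^*\ge\sqrt b\,\|u\|/8$. In a neighborhood of any non-revealing point, $\Gamma$ coincides with
\[
\Gamma_0(u)=\big(\|u\|-\sqrt b/8\big)_+ ,
\]
which does not depend on $u^*$. Indeed, both functions vanish near the origin, and near any other non-revealing point the choice $z=u/\|u\|$ is feasible.

We claim that a fixed $u$ is revealing with probability at most $A^{-b/512}$. Normalize $\|u\|=\sqrt b$. At most $256b$ coordinates of $u$ exceed $1/16$. Let $Y$ be the number of these that $u^*$ selects. Then $u^\top u^*\le b/16+\sqrt{Yb}$, so $u$ can be revealing only if $Y\ge b/256$. Since $Y$ is a sum of independent indicators with $\E Y\le256b/A$, the Chernoff bound gives
\[
\Pr(Y\ge b/256)\le(2^{16}e/A)^{b/256}\le A^{-b/512}.
\]

\textbf{The known losses.} We next construct non-negative, convex, $2$-Lipschitz losses that do not depend on $u^*$. Their trimmed average will be zero at $u^*$, and at least some $\zeta\in(0,1]$ whenever $\|u\|\le\sqrt b/4$. Recall that $\tau=(\beta-\alpha)/\alpha$.

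If $\tau\le2^{-37}$, let $A=\lfloor1/(2\tau)\rfloor$ and $n=\lceil bA/\alpha\rceil$. Then $k\ge bA$, $n\ge2k$, and $q\le b/2+3\le3b/4$. Take the $bA$ losses $(1-u_{i\sigma})_+$, together with $k-b(A-1)$ constant losses equal to $1$, and let all other losses be zero. Exactly $k$ losses are non-zero at $u^*$. If $\|u\|\le\sqrt b/4$, at most $b/4$ coordinates exceed $1/2$, so at least $k+3b/4\ge K$ losses are at least $1/2$. We may take $\zeta=1/2$.

If $\tau>2^{-37}$, let $A=\max\{2^{36},\lceil\tau\rceil\}$ and $n=\lceil bA/(\beta-\alpha)\rceil$. Then $k\ge b$ and $bA\le q\le2bA$. Take the $bA$ losses $(u_{i\sigma})_+$, together with $k-b$ constant losses equal to $\sqrt b$, and let all other losses be zero. At most $K$ of these are ever non-zero. Now add the $1$-Lipschitz function $(b-\sum_{i,\sigma}u_{i\sigma})_+/q$ to every loss, which does not change their order.

Again, exactly $k$ losses are non-zero at $u^*$. If $\|u\|\le\sqrt b/4$, the discarded losses are the $k-b$ constants and the $b$ largest terms $(u_{i\sigma})_+$, whose sum is at most $\sqrt b\,\|u\|\le b/4$. The trimmed average is therefore at least
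\[
\frac1q\Big(\sum_{i,\sigma}(u_{i\sigma})_+-\frac b4+\Big(b-\sum_{i,\sigma}u_{i\sigma}\Big)_+\Big)\ge\frac{3b}{4q},
\]
and we may take $\zeta=3/(8A)$.

By Eq.~(\ref{eq:tau}), in both cases $\zeta^2\ln A\ge c_2\,\psi(\alpha/\beta)$ for an absolute constant $c_2>0$.

\textbf{The hard instance.} Add $\Gamma$ to every loss, and call the resulting $3$-Lipschitz functions $\tilde\ell_j$. Their trimmed average is zero at $u^*$. It is at least $\zeta$ at every non-revealing $u$. For $\|u\|\le\sqrt b/4$ this was shown above, and otherwise $\Gamma(u)\ge\sqrt b/8\ge1$. Set
\[
\lambda=9\epsilon/\zeta,\qquad b=\lfloor\zeta^2C/(41\epsilon)\rfloor,\qquad\ell_j(w)=(\lambda/3)\,\tilde\ell_j(w/\lambda).
\]
These losses are $1$-Lipschitz, and $b\ge64$ when $C/\epsilon$ is large. We have $J(\lambda u^*)=\lambda^2b/(2C)<\epsilon$, whereas $J(w)\ge3\epsilon$ at every non-revealing $w$. Hence every $\epsilon$-minimizer is revealing.

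Fix the random choices of an algorithm that makes at most $Z$ queries, and run it with $\Gamma_0$ in place of $\Gamma$. Its queries and output are then at most $Z+1$ points that do not depend on $u^*$. With probability at least $1-(Z+1)A^{-b/512}$, none of them is revealing. On this event the algorithm behaves identically on the true instance, and it fails. Averaging over its random choices, success probability $2/3$ requires
\[
Z+1\ge\tfrac23\,A^{b/512}.
\]
Since $b\ln A\ge\zeta^2C\ln A/(82\epsilon)\ge c_2\,\psi(\alpha/\beta)\,C/(82\epsilon)$, the theorem follows. \qed

\end{document}
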